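# Online Learning of Network Bottlenecks from End-to-End Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online bottleneck identification when the agent observes only the largest edge weight on the path it selects. It is told neither the other weights nor which edge was the bottleneck. The weights are independent, with arbitrary unknown distributions. For continuous distributions, $d$ edges and $N$ feasible paths, we show that $\tilde O(d\log N/\varepsilon^2)$ adaptive measurements recover the bottleneck distribution of every path to accuracy $\varepsilon$. This gives regret $\tilde O(\sqrt{dT\log N})$, the rate known for additive costs. Both bounds are optimal in the worst case, up to logarithmic factors, and the regret bound is optimal even for Gaussian weights. If path costs have atoms of mass $\alpha$, a term $\alpha T$ is added, and it is unavoidable for exponentially many time steps. Finally, we give a polynomial-time reconstruction method for acyclic networks.

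## 1 Introduction

The quality of a path through a network is often set by its worst edge. For example, a connection is only as fast as its slowest link. Åkerblom, Hoseini and Haghir Chehreghani [1] formulated the search for the path with the smallest expected bottleneck as a combinatorial semi-bandit problem. For $d$ independent Gaussian edge weights, they bounded the Bayesian regret of Thompson Sampling by $O(d\sqrt{T\log T})$.

Their agent sees the weight of every edge it traverses. Such information is often unavailable. A sender can measure the rate of a connection without knowing the rates of its links, or even which link was slowest. When costs add up along a path, this *end-to-end* feedback is well understood [2], and regret $O(\sqrt{dT\log N})$ is attainable for $N$ paths [3]. A bottleneck cost behaves differently, since one bad edge hides everything else on the path. It is therefore not clear that good paths can be found without trying nearly all of them.

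Earlier work on maximum-type objectives uses more feedback, a restricted family of distributions, or a weaker benchmark. General independent distributions are treated in [4] with semi-bandit feedback. Combinatorial cascading bandits [5] have binary weights and reveal the first failed edge. For finitely supported weights, [6] uses the maximum together with the index of the arm attaining it. The closest work to ours is [7], on selecting $K$ continuous arms to maximize their expected maximum. It obtains regret $\tilde O(T^{3/4})$ from the value and the index under a regularity condition, and $\tilde O(\sqrt T)$ from the value alone for minima of exponential variables.

Feedback consisting of the maximum alone is also studied in [8] for finitely many parameter values, in [9] for Bernoulli arms, in [10] against a $(1-1/e)$ fraction of the optimum, and in [11] against the best single arm. For adversarial non-linear rewards, it can be necessary to treat all subsets separately [12].

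In this paper, we show that for continuous independent weights, end-to-end bottleneck feedback allows the same worst-case regret rate as end-to-end additive feedback. We need no parametric form, no bound on densities and no structure on the feasible set. To our knowledge, no $\mathrm{poly}(d)\sqrt T$ bound was known in this generality. In particular, the rate of [1] can be attained, up to logarithms, without observing any individual edge, and it is then optimal. The result also improves the rate $T^{3/4}$ of [7] to $\sqrt T$, without the index or the regularity condition. We then show that the largest atom of the path costs determines the accuracy at which learning becomes exponentially hard. The statistically optimal method enumerates the feasible paths, so we also give a polynomial-time method for acyclic networks, at a polynomial loss in sample size.

## 2 End-to-End Bottleneck Model

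In this section, we describe what the agent measures and why a fixed set of probing paths is not enough.

### 2.1 Bottlenecks along paths

There are $d$ base arms (edges) and a known family $\mathcal I$ of $N$ nonempty subsets of them, which we call paths. The main example is the set of source–target paths in a directed or undirected graph, with parallel edges allowed. Sections 3.1 and 3.2 apply to any family. We identify $a\in\mathcal I$ with its indicator vector in $\{0,1\}^d$. Given weights $X_e$, the bottleneck of $a$ is

$$Y(a):=\max_{e\in a}X_e .$$

Minima, as in widest path problems, are obtained by negating the weights.

### 2.2 Probabilistic model for end-to-end measurements

The $X_e$ are independent real random variables with unknown distribution functions $F_e$. To *play* $a$ is to observe $Y(a)$ for a fresh draw of the weights. Let $F_a$ be the distribution function of $Y(a)$, and let $h_e:=-\log F_e\in[0,\infty]$. By independence,

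$$H_a(x):=-\log F_a(x)=\sum_{e\in a}h_e(x).$$

This linearization is familiar from loss tomography [13]. Suppose that $a=\sum_i c_ib_i$ for paths $b_i$ with $F_{b_i}(x)>0$. Then all edges involved have finite $h_e(x)$, and

$$H_a(x)=\sum_i c_iH_{b_i}(x).\tag{1}$$

We denote the largest atom of any path by

$$\alpha:=\max_{a\in\mathcal I}\ \sup_x\ \Pr\{Y(a)=x\}.$$

Continuous edge distributions give $\alpha=0$. Measurements of finite resolution are also covered, since rounding commutes with the maximum.

Eq. 1 suggests playing a fixed basis of paths and solving linear equations. To see why this fails, take $k$ segments in series, each with one good and one bad edge in random order. Good edges are uniform on $[0,1]$, and the bad edge of segment $i$ is uniform on $[k+1-i,k+2-i]$. A measurement reveals only the first bad edge of the path. With probability at least $1-T2^{1-k}$, none of $T$ paths fixed in advance is good in all of the first $k-1$ segments. The data then say nothing about the last segment. Thus the levels $x$ that matter may be visible only from exponentially rare paths, which must be found adaptively.

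## 3 Online Learning Framework with End-to-End Feedback

In each time step $t\in[T]$, where $T\ge2$, the agent plays a path $a_t$. Its loss is $\ell(Y(a_t))$, for a known monotone function $\ell:\mathbb R\to[0,1]$. With $f(a):=\mathbb E[\ell(Y(a))]$, we define

$$\mathrm{Regret}(T):=\mathbb E\Big[\sum_{t\in[T]}f(a_t)\Big]-T\min_{a\in\mathcal I}f(a).$$

For weights in $[0,1]$, the loss $\ell(y)=y$ gives the expected bottleneck, and $\ell(y)=1-y$ gives the objective of [7]. The *threshold loss* $\ell(y)=\mathbf 1\{y>x^*\}$ gives the probability of violating a service level $x^*$.

Below, $\varepsilon$ is an accuracy and $\delta$ a failure probability. The notation $\tilde O$ hides powers of $\log(dT/(\varepsilon\delta))$, but never $\log N$.

### 3.1 Reconstruction with abstentions

The method has three layers. A small batch of measurements estimates $F_a$ for most paths $a$ under a given distribution, and abstains on the others. Repeated batches, aimed at the paths with many abstentions, estimate every $F_a$. These estimates are then used to eliminate poor paths.

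The pattern of sampling, inferring and reweighting comes from Clarkson's algorithm [14] and from active learning [15, 16]. The step specific to our problem is an inference rule that can be checked from censored measurements and that succeeds on most paths.

Call $a$ a *short combination* of some vectors $b_i$ if $a=\sum_ic_ib_i$ with $\|c\|_2\le1$. For $\varepsilon\in(0,1/2]$, let

$$J:=\lceil\log_2(1/\varepsilon)\rceil,\qquad p_j:=2^{-j},\qquad \Lambda:=\log(4d/\varepsilon),$$

$$m:=\lceil C_1d\Lambda^2\rceil,\qquad n:=\lceil C_2\Lambda/\varepsilon^2\rceil .$$

Here $C_1$, and then $C_2$, are sufficiently large absolute constants. Note that $\varepsilon/2<p_J\le\varepsilon$.

If $K(x)$ out of $n$ observations of a path are at most $x$, we estimate its function $H$ by

$$\hat H(x):=\sum_{l=K(x)+1}^{n}\frac1l .\tag{2}$$

This is the Nelson–Aalen estimator [17], run downwards in $x$. We use it because its bias is negligible even when many estimates are combined through Eq. 1.

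**Algorithm 1: One batch.** *Input:* $\varepsilon$ and a distribution $\pi$ on $\mathcal I$.

1. Draw $b_1,\dots,b_m$ independently from $\pi$, and play each $2n$ times.
2. For $j\in[J]$, let $\tau_{ij}$ be the $\lceil np_j\rceil$-th smallest of the first $n$ observations of $b_i$. Compute $\hat H_i$ from the other $n$ observations by Eq. 2.
3. For each $a\in\mathcal I$:
   - Let $u_j$ be the least $u\in\{\tau_{1j},\dots,\tau_{mj}\}$ such that $a$ is a short combination of the $b_i$ with $\tau_{ij}\le u$.
   - With $c$ the shortest such coefficient vector, set $G_j(x):=\exp(-\sum_ic_i\hat H_i(x))$.
   - Abstain on $a$ if, for some $j$, either $u_j$ does not exist or $G_j(u_j)>8p_j$.
   - Otherwise, answer with the function whose value at $x$ is $G_j(x)$ for the least $j$ with $u_j\le x$, and $0$ if there is no such $j$.

**Algorithm 2: Reconstruction of all paths.** *Input:* $\mathcal I,\varepsilon,\delta$.

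1. Run $S:=\lceil5\log(2N/\delta)\rceil$ batches. Each uses $\pi(a)\propto e^{A(a)}$, where $A(a)$ is the number of abstentions on $a$ so far.
2. If some path has at least $S/4$ abstentions, report failure.
3. Otherwise, return for each $a$ the pointwise median $\hat F_a$ of its $S$ answers, counting an abstention as the zero function.

Each set $\{y:\ell(y)>s\}$ is a half-line, possibly empty or all of $\mathbb R$. Hence $f(a)=\int_0^1\Pr\{\ell(Y(a))>s\}\,ds$ can be written in terms of $F_a$ and its left limits. Substituting $\hat F_a$ gives an estimate $\hat f(a)$ with $|\hat f(a)-f(a)|\le\|\hat F_a-F_a\|_\infty$.

**Algorithm 3: Elimination.** Start with $\mathcal I_1=\mathcal I$. For $r=1,2,\dots$, until $T$ plays have been made:

1. Run Algorithm 2 on $\mathcal I_r$ with $\varepsilon_r=2^{-r}$ and $\delta=T^{-2}$.
2. If it reports failure, set $\mathcal I_{r+1}=\mathcal I_r$. Otherwise, keep the paths with $\hat f(a)\le\min_{b\in\mathcal I_r}\hat f(b)+32\varepsilon_r$.

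None of the algorithms needs to know $\alpha$. The doubling trick removes the need to know $T$.

### 3.2 Regret analysis for end-to-end feedback

We first state the guarantees and then give the main steps of the proofs. The remaining details are in Appendix A.

**Theorem 1.** *For every family $\mathcal I$, all independent weights and every monotone loss $\ell:\mathbb R\to[0,1]$, Algorithm 3 satisfies*

$$\mathrm{Regret}(T)=O\Big(\sqrt{dT\log(NT)}\,\log^{3/2}(dT)+\alpha T\Big).$$

**Theorem 2.** *Algorithm 2 makes $O(d\,\varepsilon^{-2}\Lambda^3\log(2N/\delta))$ plays. With probability at least $1-\delta$, both of the following hold.*

1. *Unless it reports failure, $\|\hat F_a-F_a\|_\infty\le16\varepsilon$ for every $a\in\mathcal I$.*
2. *If $\alpha\le\varepsilon$, it does not report failure.*

The first lemma shows that a short combination is estimated about as accurately as a single path, at every level where all its terms are visible.

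**Lemma 3.** *Let $\hat H_1,\dots,\hat H_m$ be computed from independent samples of size $n$, with distribution functions $F_i=e^{-H_i}$. If $F_i(u)\ge p>0$ for all $i$ and $\|c\|_2\le1$, then for every $\eta>0$,*

$$\Pr\Big\{\sup_{x\ge u}\Big|\sum_ic_i\big(\hat H_i(x)-H_i(x)\big)\Big|>\eta\Big\}\le\frac{2}{np\eta^2}+me^{-np}.$$

The second lemma shows that short combinations are plentiful, however the paths are ordered. It is a form of the known bounds on online leverage scores [18, 19], and we include a proof.

**Lemma 4.** *In any sequence of $m$ vectors in $\{0,1\}^d$, at most $d\log_2(2dm)$ are not short combinations of their predecessors.*

We apply Lemma 4 to paths sorted by their quantiles. A typical path is then a short combination of sampled paths that remain visible at least as far down as it does. This overcomes the difficulty described in Section 2.2. Call an answer of Algorithm 1 *wrong* if its uniform distance from $F_a$ exceeds $16\varepsilon$.

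**Lemma 5.** *For every $\pi$, Algorithm 1 has the following properties.*

1. *Each fixed $a\in\mathcal I$ receives a wrong answer with probability at most $1/100$.*
2. *If $\alpha\le\varepsilon$, the expected $\pi$-mass of the paths on which it abstains is at most $1/100$.*

*Proof.* Call $\tau_{ij}$ *accurate* if $F_{b_i}(\tau_{ij})\ge p_j/2$ and $F_{b_i}(\tau_{ij}-)\le2p_j$. Generate the observations by applying the quantile function to uniform variables. The $\lceil np_j\rceil$-th smallest of these variables lies between $F_{b_i}(\tau_{ij}-)$ and $F_{b_i}(\tau_{ij})$. By Chernoff's bounds, it lies in $[p_j/2,2p_j]$ except with probability $2e^{-np_j/6}$. So $\tau_{ij}$ is inaccurate with probability at most $2e^{-n\varepsilon/12}$.

Fix $a$ and let $\eta_j:=\varepsilon/(4p_j)\le1/2$. Let $\mathcal E(a)$ be the event that all $\tau_{ij}$ are accurate and that, whenever $u_j$ exists,

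$$|\log G_j(x)-\log F_a(x)|\le\eta_j\quad\text{for all }x\ge u_j.\tag{3}$$

Given the $b_i$ and the $\tau_{ij}$, the levels $u_j$ and the coefficients are fixed, and the samples defining the $\hat H_i$ are fresh. Eq. 1 and Lemma 3 with $p=p_j/2$ therefore give

$$\Pr\{\mathcal E(a)^c\}\le3mJe^{-n\varepsilon/12}+\sum_{j\le J}\frac{64p_j}{n\varepsilon^2}\le\frac1{300}.$$

For the first claim, suppose that $\mathcal E(a)$ holds and that $a$ is answered. The abstention test and Eq. 3 give $F_a(u_j)\le16p_j$ for every $j$. Fix $x$, and let $j$ be least with $u_j\le x$. Then $F_a(x)\le32p_j$. This is trivial for $j=1$, and otherwise follows from $x<u_{j-1}$. Hence

$$|G_j(x)-F_a(x)|\le2\eta_jF_a(x)\le16\varepsilon .$$

If there is no such $j$, the answer is $0$ and $F_a(x)\le F_a(u_J)\le16\varepsilon$.

For the second claim, imagine one more independent path $b_0\sim\pi$, with its own sample quantiles $\tau_{0j}$. We must bound the probability of abstaining on $b_0$. For each $j$, sort $b_0,\dots,b_m$ by increasing $\tau_{ij}$, breaking ties at random. The indices are exchangeable. By Lemma 4, $b_0$ is a short combination of its predecessors in all $J$ orders, except with probability

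$$\frac{Jd\log_2(2d(m+1))}{m+1}\le\frac1{300}.$$

In that case, every $u_j$ exists for $a=b_0$ and satisfies $u_j\le\tau_{0j}$. Except with a further probability $2/300$, all $\tau_{0j}$ are accurate and $\mathcal E(b_0)$ holds. Then

$$F_{b_0}(u_j)\le F_{b_0}(\tau_{0j})\le2p_j+\alpha\le4p_j.$$

Eq. 3 gives $G_j(u_j)\le8p_j$ for all $j$, so $b_0$ is answered. ∎

*Proof of Theorem 2.* The number of plays is $2mnS$. Let $W(a)$ count the wrong answers for $a$. Applying Lemma 5 conditionally on the earlier batches gives

$$\mathbb E[e^{W(a)}]\le\big(1+(e-1)/100\big)^S\le e^{0.02S}.$$

By Markov's inequality and a union bound, every path has $W(a)<S/4$ except with probability $Ne^{-0.23S}\le\delta/2$. If no failure is reported, more than half of the $S$ functions for each path are then within $16\varepsilon$ of $F_a$. So is their median.

Now let $\alpha\le\varepsilon$. A batch that abstains on $\pi$-mass $q$ multiplies $\sum_ae^{A(a)}$ by $1+(e-1)q$. By Lemma 5, the final sum has expectation at most $Ne^{0.02S}$. Failure requires it to be at least $e^{S/4}$, which has probability at most $\delta/2$. ∎

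*Proof of Theorem 1.* A complete phase $r$ has at least $4^r$ plays. Every phase that starts therefore has $\varepsilon_r\ge1/(2\sqrt T)$, and makes $n_r\le D4^r$ plays, where $D=O(d\log(NT)\log^3(dT))$. The conclusions of Theorem 2 hold in all phases except with probability $1/T$, which contributes at most $1$ to the regret.

When they hold, an optimal path is never eliminated. A phase $r$ that does not report failure leaves only paths with $f(a)-\min f\le64\varepsilon_r$. No phase with $\varepsilon_r\ge\alpha$ reports failure. Hence every path played in phase $r$ satisfies $f(a)-\min f\le128\max(\varepsilon_r,\alpha)$. Finally, with $\theta=\sqrt{D/T}$,

$$\sum_r\varepsilon_rn_r\le\theta T+\sum_{r:\,2^{-r}>\theta}D2^r\le3\sqrt{DT}.\tag{4}$$

The regret is thus at most $384\sqrt{DT}+128\alpha T+1$. ∎

Unbounded weights, as in [1], are handled by clipping the loss while leaving the observations unchanged.

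**Corollary 6.** *Let $X_e\sim\mathcal N(\theta_e,\sigma_e^2)$, with unknown $0<\sigma_e\le1$ and unknown $|\theta_e|\le B$, where $B$ is known. For the loss $Y(a)$, end-to-end feedback allows regret*

$$\tilde O\big((1+B)\sqrt{dT\log N}\big)\le\tilde O\big((1+B)\,d\sqrt T\big).$$

*Proof.* Let $R=B+\sqrt{2\log(dT)}$. Clipping $Y(a)$ to $[-R,R]$ changes its mean by at most $\sum_e\mathbb E[(|X_e|-R)^+]\le1/T$. Apply Theorem 1 to the clipped and rescaled loss, using $\alpha=0$ and $N\le2^d$. ∎

### 3.3 Lower bounds for end-to-end feedback

Let $\mathcal G_{k,w}$ consist of $k$ segments in series, each with $w\ge2$ parallel edges, followed by one final edge. Here $d=kw+1$ and $N=w^k$, so $k^2w=\Theta(d\log N/\log w)$.

**Theorem 7.** *For the loss $Y(a)$, the following bounds hold for every algorithm on some instance of the stated type.*

1. *On $\mathcal G_{k,w}$, with weights in $[0,1]$ and $\alpha=0$, the regret is $\Omega(\min\{T,k\sqrt{wT}\})$. For $\varepsilon\le1/180$, estimating all $F_a$ within $\varepsilon$ with probability $0.9$ requires a budget of $\Omega(k^2w/\varepsilon^2)$ plays.*
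2. *On $\mathcal G_{k,w}$, with weights in $[0,1]$ and any given $\alpha\in(0,1]$, the regret is at least $\alpha T/8$ for $T\le N/2$. Estimating all $F_a$ with error below $\alpha/2$ and probability $0.9$ requires at least $0.9N-1$ plays.*
3. *Let $k\ge3$, and replace the final edge by $k$ edges in series. With unit-variance Gaussian weights and means in $[-1,0]$, the regret is $\Omega(\min\{T,k\sqrt{wT}\}/\sqrt{\log k})$.*

By Theorems 1 and 7, for $T\le N/2$ the minimax regret on $\mathcal G_{k,w}$ with atoms of mass at most $\alpha$ is

$$\min\big\{T,\ \sqrt{dT\log N}+\alpha T\big\},$$

up to powers of $\log(dT)$. Reconstruction takes polynomially many plays at accuracy $16\alpha$, and exponentially many below $\alpha/2$.

For $w=2$ and $T\ge d^2$, the third part gives $\Omega(d\sqrt{T/\log d})$. Thus $d\sqrt T$ is the optimal rate, up to logarithms, for Gaussian weights with bounded means under end-to-end feedback.

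### 3.4 Polynomial-time reconstruction in acyclic networks

Algorithm 2 takes time polynomial in $N$, which may be exponential in $d$. In an acyclic network, we can instead lower the level $x$ in stages and choose new probes by shortest path computations. We assume that every edge lies on a source–target path, and we count arithmetic operations at unit cost.

**Theorem 8.** *Let $\mathcal I$ be the source–target paths of a directed acyclic graph, each with at most $k$ edges, and let $\alpha=0$. Let $\varepsilon\in(0,1/2]$. With $\tilde O(d^2k^2/\varepsilon^2)$ plays and polynomial time, Algorithm 4 computes step functions $\hat h_e$ such that, with probability at least $1-\delta$,*

$$\Big|\exp\Big(-\sum_{e\in a}\hat h_e(x)\Big)-F_a(x)\Big|\le\varepsilon\quad\text{for all }a\in\mathcal I,\ x\in\mathbb R .$$

*For the threshold loss, regret $\tilde O(dk^2\sqrt T)$ is attainable in polynomial time.*

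Suppose that each vertex has been assigned a prefix path from the source and a suffix path to the target. For an inner vertex $v$, let $P_v$ be its prefix followed by its suffix. For $e=(u,v)$, let $P_e$ be the prefix of $u$, then $e$, then the suffix of $v$. We call these paths *probes*. There are at most $2d$ of them, and every path $a$ satisfies the telescoping identity

$$a=\sum_{e\in a}P_e-\sum_{v\text{ inner vertex of }a}P_v.\tag{5}$$

**Algorithm 4: Level sweep.** Let $L=\log(1/\varepsilon)$ and $x_0=+\infty$. Let $\Gamma_0$ be the whole network, with arbitrary prefixes and suffixes. For $j=0,1,\dots$, until $\Gamma_j$ is empty or $\lceil2d(L+4)\rceil$ stages have been run:

1. Play each probe $P$ of $\Gamma_j$ a total of $n'=\tilde O(k^2/\varepsilon^2)$ times. Let $\tilde H_P$ be minus the logarithm of its empirical distribution function.
2. Let $x_{j+1}$ be the least $x$ such that $\tilde H_P(x)\le\tilde H_P(x_j)+1$ for all probes.
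3. For $x\in[x_{j+1},x_j)$ and $e=(u,v)$ in $\Gamma_j$, set $\hat h_e(x)=\tilde H_{P_e}(x)-\tilde H_{P_v}(x)$. Omit the second term if $v$ is the target.
4. Using the edge lengths $\hat h_e(x_{j+1})$, let $\Gamma_{j+1}$ be the union of the paths in $\Gamma_j$ of length at most $L+1$. Choose shortest prefixes and suffixes in $\Gamma_{j+1}$.

All values $\hat h_e(x)$ not assigned in step 3 are $+\infty$. Negative lengths cause no difficulty, since the graph is acyclic. The number of stages is small because each stage raises a truncated version of $\sum_eh_e$ by a constant.

## 4 Conclusion

We determined, up to logarithmic factors, the worst-case cost of learning network bottlenecks from end-to-end measurements of independent continuous weights. The regret is $\sqrt{dT\log N}$, and $d\log N/\varepsilon^2$ measurements recover the bottleneck distribution of every path. Both adaptivity and small atoms are necessary for polynomial bounds. On acyclic networks, reconstruction and threshold-loss learning are possible in polynomial time. We leave open whether the optimal number of measurements can also be reached in polynomial time.

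## Appendix A: Technical Details of the Analysis

### Proof of Lemma 3

Consider one sample, with $F=e^{-H}$. Generate its observations as $F^{-1}(e^{-E_l})$, where the $E_l$ are independent standard exponential variables. Let $V(s)$ count the $E_l$ exceeding $s$, and let $\zeta=\max_lE_l$. For each fixed $x$, we have $K(x)=V(H(x))$ almost surely.

The process $V$ moves from state $l\ge1$ to $l-1$ at rate $l$. Hence

$$M(s):=\sum_{l=V(s)+1}^n\frac1l-\min(s,\zeta)$$

is a mean-zero martingale, whose predictable variation grows at rate $\mathbf 1\{V\ge1\}/V\le2/(V+1)$. Since $V(s)$ is binomial with parameters $n$ and $e^{-s}$, we have $\mathbb E[1/(V(s)+1)]\le e^s/n$. Integration gives $\mathbb E[M(s)^2]\le2e^s/n$.

The martingales $M_i$ of the different samples are independent. Each $H_i(x)$ is deterministic and grows as $x$ decreases. Therefore $\sum_ic_iM_i(H_i(x))$ is a martingale in decreasing $x$, with variance at most $2/(np)$ at $x=u$. By Doob's inequality, its absolute value exceeds $\eta$ at some rational $x\ge u$ with probability at most $2/(np\eta^2)$.

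Except with probability $m(1-p)^n\le me^{-np}$, we have $\zeta_i>H_i(u)$ for all $i$. Then $M_i(H_i(x))=\hat H_i(x)-H_i(x)$ at all these rational points. Right-continuity extends the bound to every $x\ge u$. ∎

### Proof of Lemma 4

Let $\Sigma_j=\sum_{i\le j}v_iv_i^\top$, and let $D_j$ be the product of its nonzero eigenvalues, with $D_0=1$.

If $v_j$ lies in the span of its predecessors, its shortest coefficient vector has squared norm $v_j^\top\Sigma_{j-1}^+v_j$. The matrix determinant lemma on that span gives

$$D_j=D_{j-1}\big(1+v_j^\top\Sigma_{j-1}^+v_j\big).$$

This factor is at least $1$, and it exceeds $2$ if $v_j$ is not a short combination.

Otherwise, which happens at most $d$ times, let $\rho_j>0$ be the distance from $v_j$ to the span. Taking a Schur complement gives $D_j=D_{j-1}\rho_j^2$. The product of these $\rho_j^2$ is the Gram determinant of linearly independent integer vectors, so it is at least $1$.

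Since $D_m\le(dm)^d$, at most $d\log_2(dm)$ factors of the first kind exceed $2$. Adding $d$ proves the claim. ∎

### Proof of Theorem 7

We begin with a standard change-of-measure argument [20], applied to each segment. Choose one *good* edge in each of the $k$ segments, uniformly and independently. Suppose that a path with $j$ good edges has bottleneck law $Q_j$, where for $0\le j<k$,

$$\mathrm{mean}(Q_j)-\mathrm{mean}(Q_{j+1})\ge\Delta,\qquad \mathrm{KL}(Q_j\|Q_{j+1})\le\frac{w}{8T}.\tag{6}$$

Fix one segment and the good edges of all the others. Let $\mathbb P_0$ be the law of the history of $T$ plays when this segment has no good edge, and let $\mathbb P_z$ be the law when its good edge is $z$. Each play uses exactly one edge of the segment, so the chain rule gives

$$\frac1w\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le\frac18.$$

By Pinsker's and Jensen's inequalities, a path chosen after at most $T$ plays uses the good edge with probability at most $1/w+1/4\le3/4$. Its expected number of good edges is therefore at most $3k/4$. Hence the average regret is at least $k\Delta T/4$.

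*Part 1.* Give the final edge weight $0$. For $\gamma\le1/k$, give good edges the distribution function $x^{2/k-\gamma}$ on $[0,1]$, and the remaining edges $x^{2/k}$. Then $Q_j$ has distribution function $x^{s_j}$, where $s_j=2-j\gamma\in[1,2]$. Its mean is $s_j/(s_j+1)$, so we may take $\Delta=\gamma/9$. Moreover,

$$\mathrm{KL}(Q_j\|Q_{j+1})=\log\frac{s_j}{s_{j+1}}+\frac{s_{j+1}}{s_j}-1\le\frac{\gamma^2}{s_js_{j+1}}\le\gamma^2.$$

Taking $\gamma=\min\{1/k,\sqrt{w/(8T)}\}$ proves the regret bound.

For reconstruction from $T$ plays, take $\gamma=180\varepsilon/k$. When all estimates are within $\varepsilon$, the path with the least estimated mean is $2\varepsilon$-optimal, so it has at least $0.9k$ good edges. Its expected number of good edges is then at least $0.81k>3k/4$. Thus Eq. 6 must fail, which forces $T>w/(8\gamma^2)$.

*Part 2.* Give the final edge density $2\alpha$ on $[0,1/2]$ and $2(1-\alpha)$ on $(1/2,1]$. Choose a path $z$ uniformly. In the segments, give its edges weight $0$ and all other edges weight $1/2$.

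Every path other than $z$ has the same law, with an atom of mass $\alpha$ at $1/2$. Its mean exceeds that of $z$ by $\alpha/4$, and its distribution function is at uniform distance $\alpha$ from $F_z$.

Until $z$ is played, the observations agree in law with those of an environment in which every path has this common law. So $z$ is played within $T$ steps with probability at most $T/N$, which gives the regret bound. Likewise, a final guess equals $z$ with probability at most $(T+1)/N$. Estimates with error below $\alpha/2$ identify $z$, which gives the second bound.

*Part 3.* Let good edges be $\mathcal N(-\mu,1)$ and all others $\mathcal N(0,1)$, where $0<\mu\le1/\sqrt{\log k}$. Each path has $2k$ edges. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. We use the standard bound $\phi(x)\le(x+1)(1-\Phi(x))$ for $x\ge0$.

Define $\bar x$ by $1-\Phi(\bar x)=1/(2k)$, so that $\bar x\le\sqrt{2\log k}$. Making an edge good lowers the maximum by $\mu$ whenever the shifted edge exceeds $\bar x$ and the other $2k-1$ edges do not. This event has probability at least

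$$e^{-1}\big(1-\Phi(\bar x+\mu)\big)\ge\frac{e^{-1-\mu(\bar x+2)}}{2k}.$$

Thus we may take $\Delta=\Omega(\mu/k)$.

Let $Z$ be the maximum of standard normal variables $X_1,\dots,X_k$, and let $Z'$ be the maximum after $X_1$ is shifted by $-\mu$. Taking a further maximum with independent variables produces $Q_j$ and $Q_{j+1}$. Hence $\mathrm{KL}(Q_j\|Q_{j+1})\le\mathrm{KL}(Z\|Z')$. With $\rho(x)=e^{-\mu x-\mu^2/2}$, the density ratio of $Z'$ to $Z$ is

$$1+g(x)=\mathbb E[\rho(X_1)\mid Z=x]=\frac{\rho(x)}k+\Big(1-\frac1k\Big)\frac{\Phi(x+\mu)}{\Phi(x)}.$$

Since $g\ge-1/2$ and $\mathbb E[g(Z)]=0$, the inequality $-\log(1+g)\le-g+g^2$ gives $\mathrm{KL}(Z\|Z')\le\mathbb E[g(Z)^2]$.

By Jensen's inequality, the event $Z<0$ contributes at most $(e^{\mu^2}-1)2^{1-k}$ to this expectation. For $x\ge0$,

$$|g(x)|\le\mu(x+1)\big(1/k+2(1-\Phi(x))\big).$$

We have $\mathbb E[(1+Z^+)^4]=O(\log^2k)$. Also, $1-\Phi(Z)$ is the minimum of $k$ uniform variables, so its fourth moment is at most $24/k^4$. The Cauchy–Schwarz inequality now gives $\mathbb E[g(Z)^2]=O(\mu^2\log k/k^2)$.

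Eq. 6 therefore holds with $\mu=c\min\{1,k\sqrt{w/T}\}/\sqrt{\log k}$, for a small absolute constant $c$. The regret is $\Omega(\mu T)$. ∎

### Proof of Theorem 8

*Accuracy of the probes.* Let $\hat F$ be the empirical version of a continuous distribution function $F$, from $n'$ observations. Apply Bernstein's inequality at the quantiles of order $i/n'$, and use monotonicity between them. With probability at least $1-\delta'$, this gives

$$|\hat F(x)-F(x)|=O\big(\sqrt{F(x)\lambda/n'}+\lambda/n'\big)\quad\text{for all }x,$$

where $\lambda=\log(2n'/\delta')$. Each stage uses fresh observations, so we may take a union bound over stages and probes. For a suitable $n'=\tilde O(k^2/\varepsilon^2)$, with probability at least $1-\delta$, every probe satisfies

$$|\tilde H_P(x)-H_P(x)|\le\frac{\varepsilon\,e^{H_P(x)/2}}{1000k}\le\frac1{100k}\quad\text{whenever }H_P(x)\le L+4.\tag{7}$$

We assume this from now on.

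*Invariants.* We show by induction that:

- (i) every path with $H_a(x_j)\le L$ lies in $\Gamma_j$;
- (ii) if $a$ is a path in $\Gamma_j$ and $y$ is an edge or inner vertex of $a$, then $H_{P_y}(x_j)\le\min\{L+2,\ H_a(x_j)+1\}$.

Both hold for $j=0$, since $H_a(+\infty)=0$. Assume that they hold for $j$.

By continuity, each probe has a level at which $H_P$ equals $H_P(x_j)+2\le L+4$. By Eq. 7, the condition in step 2 fails there. Hence

$$H_P(x_{j+1})\le H_P(x_j)+2\le L+4.\tag{8}$$

Eqs. 1, 5 and 7 now show that $\sum_{e\in a}\hat h_e(x)$ is within $1/50$ of $H_a(x)$, for every path $a$ in $\Gamma_j$ and every $x\in[x_{j+1},x_j)$. This gives (i) for $j+1$. Each new probe $P_y$ is a shortest path through $y$ in $\Gamma_{j+1}$, of estimated length at most $L+1$. This gives (ii).

*Number of stages.* Some probe satisfies $H_P(x_{j+1})\ge H_P(x_j)+1/2$. Otherwise, continuity and Eq. 7 would allow a lower level in step 2. By Eq. 8, all edges of this probe have $h_e(x_{j+1})\le L+4$. So $\sum_e\min\{h_e(x_j),L+4\}$ increases by at least $1/2$ in each stage. The network must therefore be empty after at most $2d(L+4)$ stages. This gives the stated number of plays and polynomial running time.

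*Accuracy of the output.* Let $x\in[x_{j+1},x_j)$. If $a$ lies in $\Gamma_j$, then (ii) and Eq. 8 give $H_P(x)\le H_a(x)+3$ for each of the fewer than $2k$ probes in Eq. 5. The error in $H_a(x)$ is thus at most

$$\min\Big\{\frac1{50},\ \frac{\varepsilon}{100\sqrt{F_a(x)}}\Big\},$$

and the error in $F_a(x)$ is at most $\varepsilon$. If $a$ does not lie in $\Gamma_j$, its estimate is $0$, and (i) gives $F_a(x)<\varepsilon$. The same applies to every path below the last level.

*Threshold loss.* Proceed in phases with $\varepsilon_r=2^{-r}$ and $\delta=T^{-2}$. In phase $r$, run Algorithm 4 on the current network. Keep the edges that lie on a path whose estimate of $F_a(x^*)$ is within $2\varepsilon_r$ of the largest estimate. This is a shortest path computation. An optimal path survives, and every surviving edge lies on a $4\varepsilon_r$-optimal path.

Let $F^*=e^{-H^*}$ be the optimal value of $F_a(x^*)$. Apply Eq. 5 with prefixes and suffixes that are shortest for the true lengths $h_e(x^*)$, and evaluate everything at $x^*$. Since $H_{P_v}\ge H^*$, any path $a$ of the surviving network satisfies

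$$H_a-H^*\le\sum_{e\in a}(H_{P_e}-H^*).$$

As $s\mapsto1-e^{-s}$ is increasing and subadditive on $[0,\infty)$,

$$F^*-F_a\le\sum_{e\in a}(F^*-F_{P_e})\le4k\varepsilon_r .$$

If some $F_{P_e}$ is zero, this last display holds directly. Every play in phase $r$ therefore has regret at most $8k\varepsilon_r$. Eq. 4 with $D=\tilde O(d^2k^2)$ gives total regret $\tilde O(dk^2\sqrt T)$. ∎

## References

[1] N. Åkerblom, F. S. Hoseini, M. Haghir Chehreghani. Online learning of network bottlenecks via minimax paths. arXiv:2109.08467, 2021.

[2] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.

[3] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.

[4] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, P. Lu. Combinatorial multi-armed bandit with general reward functions. NeurIPS, 2016.

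[5] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Combinatorial cascading bandits. NeurIPS, 2015.

[6] Y. Wang, W. Chen, M. Vojnović. Combinatorial bandits for maximum value reward function under value-index feedback. ICLR, 2024.

[7] Y. Chen, S. Wang, L. Huang, W. Chen. Continuous K-Max bandits. arXiv preprint, 2025.

[8] A. Gopalan, S. Mannor, Y. Mansour. Thompson sampling for complex online problems. ICML, 2014.

[9] M. Simchowitz, K. Jamieson, B. Recht. Best-of-K bandits. COLT, 2016.

[10] S. Pasteris, A. Rumi, F. Vitale, N. Cesa-Bianchi. Sum-max submodular bandits. AISTATS, 2024.

[11] Y. Guan. Bandits with probing: optimal coverage and the role of feedback. arXiv:2609.15248, 2026.

[12] X. Chen, Y. Han, Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. ICML, 2021.

[13] R. Cáceres, N. Duffield, J. Horowitz, D. Towsley. Multicast-based inference of network-internal loss characteristics. IEEE Transactions on Information Theory, 1999.

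[14] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. Journal of the ACM, 1995.

[15] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.

[16] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Point location and active learning: learning partitions almost optimally. FOCS, 2020.

[17] O. Aalen. Nonparametric inference for a family of counting processes. Annals of Statistics, 1978.

[18] M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.

[19] D. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. FOCS, 2022.

[20] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.
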